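\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Price}{\mathrm{Price}}
\newcommand{\Fw}{\mathsf{Fw}}
\newcommand{\Bw}{\mathsf{Bw}}
\newcommand{\Blind}{\mathsf{Blind}}
\newcommand{\Near}{\mathsf{Near}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\title{The Price of Personalization in Meta Generative Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A personalized meta GFlowNet keeps one meta policy for all tasks and moves away from it to fit each task. We determine how far it must move, in Kullback--Leibler divergence, when tasks have different rewards and block different transitions of a state graph with horizon $H$. Different rewards cost exactly the mutual information between the task and its samples. Each blocked transition costs a further $(\frac12+o(1))\log H$ in the worst case. The upper bound is attained by an explicit meta flow whose routing depends only on the graph, and the lower bound already holds on the Frozen Lake grid. The main step is a theorem on graphs: every directed acyclic graph has a random source--sink path that avoids any non-disconnecting set of $k$ edges with probability at least $(C\sqrt H\log^4H)^{-k}$. This halves the exponent given by replacement path coverings, which is optimal when the paths must be shortest. We also show that memory is necessary. With four blocked transitions per task, every Markovian meta policy can be forced to pay $\Omega(H)$.
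\end{abstract}

\section{Introduction}

Generative Flow Networks (GFlowNets) build an object by walking through a directed acyclic graph, and are trained to produce each object with probability proportional to its reward \cite{bengio21,foundations}. A flow that is correct for one task can be useless for another, since the new task may reward other objects or block the transitions that carry the flow.

Ji et al.\ \cite{ji} brought meta-learning to this problem. They observed that a shared GFlowNet degrades when transitions differ between tasks, for example when the holes of Frozen Lake are moved. Their remedy, pGFlowMeta, gives each task a personalized policy and penalizes its distance from a meta policy. Their analysis bounds this distance in terms of an assumed bound on the disagreement between task gradients. It does not say how the distance depends on the tasks themselves, which leaves the premise of the method open: \emph{if tasks differ in a few transitions, is there a meta policy close to a correct sampler for every one of them?}

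There is reason to doubt it. One blocked transition can force a trajectory to change at almost every step, and the graph can have exponentially many states in the horizon. On the other hand, a GFlowNet is judged only by where its trajectories end, so it has great freedom in how it routes them.

In this paper we find the exact rate at which this freedom pays for blocked transitions, which we call \emph{holes}. A good meta flow always exists. In general, however, it cannot be a policy that looks only at the current state.

\subsection{Main Contributions}

First, on every state graph of horizon $H$ we construct a meta flow whose average divergence from exact personalized samplers is at most
\[
 I+\Big(\tfrac12\log H+O(\log\log H)\Big)\cdot\E[\text{number of holes}],
\]
where $I$ is the unavoidable cost of the rewards (Theorem~\ref{thm:upper}). The bound does not depend on the number of states, and the routing needs no information about where the holes tend to be. The proof builds two samplers, one running forward and one backward. Locating a hole on a trajectory takes about $\log_2H$ bits, and we arrange that each bit has to be guessed by only one of the two samplers.

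Second, we show that the coefficient $\frac12$ is optimal for every fixed mean number of holes, already on a grid with rightward and downward moves (Theorem~\ref{thm:lower}). For fixed even $k$, it follows that $H^{k/2+o(1)}$ episodes are necessary and sufficient to find a valid trajectory among $k$ holes from pass/fail feedback (Corollary~\ref{cor:cover}).

Third, we show that Markovian meta policies can be exponentially worse. With four holes per task their cost is at least $(H/4)\log2$, while the optimal cost is $\log(H/2)$. With $4r$ holes, for any fixed $r$, the cost stays linear in $H$ until $2^r$ Markovian policies are mixed (Theorem~\ref{thm:markov}). A linear lower bound also holds for the Euclidean penalty of pGFlowMeta with tabular log-flows (Corollary~\ref{cor:euclid}).

\subsection{Related Works}

\noindent\textbf{Meta-learning and Shared Policies.}
The objective of pGFlowMeta \cite{ji} has the Moreau envelope form used in personalized federated learning \cite{pfedme}. We measure distance by the divergence between trajectory laws, which does not depend on a parametrization. This choice comes from Distral and later work on default policies \cite{distral,galashov}, where history-dependent and latent-variable priors also appear \cite{tirumala}. That the best prior is an average over tasks, with cost equal to a mutual information, is standard. Our concern is how large that cost can be.

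\smallskip
\noindent\textbf{Generative Flow Networks.}
Flows on trajectories, Markovian or not, are defined in \cite{foundations}, which shows that Markovian flows suffice for any one task. Pretraining \cite{pan} and composition \cite{garipov,yoon} reuse GFlowNets for new rewards on an unchanged graph. Recent theory relates balance losses and gradient descent to sampling accuracy on a single task \cite{hu}. These results do not bound the cost of changing the transitions.

\smallskip
\noindent\textbf{Fault-Tolerant Paths.}
The closest earlier results concern replacement path coverings \cite{wy,kp,bilo1,bilo2}. Deleting edges at random and choosing a path in what remains avoids $k$ holes with probability at least $k^kH^H/(H+k)^{H+k}$ \cite{bilo2}. This is of order $H^{-k}$ and gives a cost of $\log H$ per hole. Bil\`o et al.\ \cite{bilo2} also show that $\binom{H+k-1}{k}$ subgraphs are needed on a layered acyclic graph if a \emph{shortest} surviving path must be preserved. We show that the exponent is halved on acyclic graphs when any surviving path will do. We know of no earlier bound with a coefficient of $k$ below one. Small families of flows are known for a single failure \cite{ahi}. Reachability preservers \cite{bcr} give a sparse subgraph in which a path is chosen after the failures are known.

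Decomposing a path into detours and marking positions by powers of two are familiar from distance sensitivity oracles \cite{dtcr}. Obtaining a factor $\frac12$ from two opposite directions was suggested by Seidel's proof of the asymptotic upper bound theorem for polytopes \cite{seidel}.

\section{Preliminaries}

\subsection{Generative Flow Networks}

Let $G=(V,E)$ be a finite directed acyclic graph (DAG) in which every state is reachable from an initial state $s_0$. Its sinks form the set $\mathcal X$ of terminal states. A \emph{trajectory} is a path from $s_0$ to $\mathcal X$, and the \emph{horizon} $H\ge1$ is the largest number of edges in a trajectory. We normalize the total flow to one, so a \emph{flow} is a probability distribution on trajectories. It is \emph{Markovian} if it is generated by a policy that depends only on the current state. Logarithms are natural unless a base is shown.

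\subsection{Tasks with Distinct Transitions}

A \emph{task} is a pair $\mathcal T=(K,\rho)$. Here $K\subseteq E$ is its set of holes, and $\rho=R/Z$ is its normalized reward, supported on terminal states reachable in $G-K$. A trajectory is \emph{valid} if it avoids $K$. A flow is \emph{exact} for $\mathcal T$ if it is supported on valid trajectories and has terminal law $\rho$. After scaling by $Z$, the edge marginals of an exact flow have zero flow-matching loss on $G-K$.

Blocked states are covered as well. Splitting each non-initial state into two states joined by an edge turns a blocked state into a blocked edge and at most doubles $H$.

\section{Universal Meta Generative Flow Networks}

We first define the quantity to be minimized and then construct the meta flow.

\subsection{The Price of Personalization}

The cost of adapting a meta flow $Q$ to a task, and the price of a task distribution $\mu$, are
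\begin{equation}
 C(Q,\mathcal T)=\min_{Q'\text{ exact for }\mathcal T}\KL(Q'\|Q),
 \qquad
 \Price(\mu)=\inf_Q\ \E_{\mathcal T\sim\mu}\,C(Q,\mathcal T).
\end{equation}
This is the bilevel problem of \cite{ji}, with a divergence as the penalty and with each personalized policy required to be exact. Write $\bar\rho=\E\rho$. Then $I(\mu)=\E\,\KL(\rho\|\bar\rho)$ is the mutual information between a task and one sample from its target.

Our meta flow draws $x\sim\bar\rho$ and then draws a path to $x$ from a law $Q_x^\star$ that depends only on $G$ and $x$. The rest of this section defines $Q_x^\star$.

\subsection{Ranked Networks and Dyadic Guesses}

Let $n$ be the smallest power of two greater than $H$. The numbers $1,2,4,\dots,n$ are called \emph{scales}, and there are $\sigma=1+\log_2n$ of them. The value of $n$ stays fixed throughout the recursion.

A \emph{ranked network} is a DAG $D$ whose paths have fewer than $n$ edges, together with two disjoint lists of at most $n$ distinct vertices each. The \emph{sources} $A=(a_1,a_2,\dots)$ have no incoming edges, and the \emph{sinks} $B=(b_1,b_2,\dots)$ have no outgoing edges. A path \emph{serves} a triple $(K,a_i,b_j)$ if it avoids the edge set $K$ and runs from some $a_{i'}$ with $i'\le i$ to some $b_{j'}$ with $j'\le j$. The triple is a \emph{demand} if such a path exists, and $a_i,b_j$ are its \emph{thresholds}.

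A pair $(i,j)$ is a \emph{corner} if it is coordinatewise minimal among the pairs for which $a_i$ reaches $b_j$ in $D$. Number the corners $(i_0,j_0),(i_1,j_1),\dots$ so that $i_t$ increases and $j_t$ decreases. There are at most $n$ corners. For each, fix a path $P_t$ from $a_{i_t}$ to $b_{j_t}$.

We will guess indices of corners and positions on paths. On a range $\{0,\dots,\ell\}$ with $\ell<n$, define the \emph{weight} $\omega(c)$ to be $n$ for $c\in\{0,\ell\}$, and otherwise the largest power of two dividing $c$. We say that $g$ \emph{dominates} $c$ if $g$ has maximum weight in the closed interval between $g$ and $c$. We use three random guesses, each of which fails if there is no index to choose.
\begin{itemize}
\item $\Blind$ picks a uniform scale $L$ and then a uniform index of weight $L$.
\item $\Near(g)$ picks a uniform index $c$ with $|c-g|<\omega(g)$.
\item $\Round(c)$ picks a uniform scale $L$ and then a uniform index $g$ of weight $L$ with $|g-c|<L$.
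\end{itemize}
Informally, $\Blind$ guesses the high bits of a position and $\Near$ guesses its low bits.

\subsection{The Forward and Backward Samplers}

For each ranked network we define a forward sampler $\Fw(a_i)$ and a backward sampler $\Bw(b_j)$. Each returns a source--sink path or fails. Each knows one threshold, and neither knows the holes.

A sampler first chooses a base path $P=P_t$, whose vertices we call \emph{positions} $0,\dots,\ell$. Let $D_P$ be obtained by deleting the edges of $P$ and splitting each position $c$ into $c^+$, which keeps the outgoing edges, and $c^-$, which keeps the incoming edges. The first vertex of $P$ is represented in $A$ by $0^+$, and the last is represented in $B$ by $\ell^-$. No other listed vertex lies on $P$. Every path of $D_P$ gives a path of $D$. A path from $v^+$ to $u^-$ is a \emph{detour} with \emph{takeoff} $v$ and \emph{landing} $u$. By acyclicity, $v<u$.

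Write $\up c=(c,c+1,\dots,\ell)$ and $\dn c=(c,c-1,\dots,0)$. In a source list these positions stand for their $+$ copies, and in a sink list for their $-$ copies. A pair of lists denotes the corresponding ranked network on $D_P$. Since $D_P$ has fewer edges than $D$, its samplers are defined by recursion.

Fix a topological order of $D$. The \emph{window} of $[c,c']$ is the set of edges whose tail is at or after position $c$ and strictly before position $c'$ in this order. Endpoints outside $[0,\ell]$ are clipped. A path between two positions of $[c,c']$ uses only edges of this window, and intervals with disjoint interiors have disjoint windows.

The samplers extend their paths by \emph{moves}. A forward move starts at a position $g$ and chooses its end $g'>g$. A backward move starts at $g'$ and chooses $g<g'$. Paths returned by recursive calls are joined to $g$ and $g'$ along $P$. An Entry move has a source in place of $g$, and an Exit move has a sink in place of $g'$. Given a scale $L$ and a position $z$, put
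\[
 \alpha_z=\max(g,z-L),\qquad \beta_z=\min(g',z+L).
\]
To \emph{sweep} with a call, toss a fair coin for every odd multiple $z$ of $L$ in $[g,g']$. On heads, make the call, and keep the result if it is a detour with both ends in $[\alpha_z,\beta_z]$. Then follow $P$ from $g$ to $g'$, taking all kept detours. This is possible because the intervals $[\alpha_z,\beta_z]$ have disjoint interiors.

The five moves are listed below, each with the network on which its calls are made.
\begin{description}
\item[Entry,] on $(A,\dn g')$.\\
Forward: draw $g'\gets\Blind$ and call $\Fw(a_i)$.\\
Backward: draw $u\gets\Near(g')$ and call $\Bw(u^-)$.
\item[Exit,] on $(\up g,B)$.\\
Forward: draw $v\gets\Near(g)$ and call $\Fw(v^+)$.\\
Backward: draw $g\gets\Blind$ and call $\Bw(b_j)$.
\item[Wide,] on $(\up g,\dn g')$.\\
Forward: draw a uniform position $u$, draw $g'\gets\Round(u)$, and call $\Bw(u^-)$.\\
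Backward: draw a uniform position $v$, draw $g\gets\Round(v)$, and call $\Fw(v^+)$.
\item[Late,] on $(\dn z,\dn\beta_z)$, keeping only edges in the window of $[z-L,\beta_z]$.\\
Forward: draw $g'\gets\Blind$ and a uniform scale $L$, and sweep with $\Fw(\alpha_z^+)$.\\
Backward: draw $u\gets\Near(g')$ and a uniform scale $L$. Let $z$ be the largest odd multiple of $L$ with $z\le u$. Call $\Bw(u^-)$, and apply $\Round$ to the resulting takeoff to get $g$.
\item[Early,] on $(\up\alpha_z,\up z)$, keeping only edges in the window of $[\alpha_z,z+L]$.\\
Forward: draw $v\gets\Near(g)$ and a uniform scale $L$. Let $z$ be the smallest odd multiple of $L$ with $z\ge v$. Call $\Fw(v^+)$, and apply $\Round$ to the resulting landing to get $g'$.\\
Backward: draw $g\gets\Blind$ and a uniform scale $L$, and sweep with $\Bw(\beta_z^-)$.
\end{description}
All choices use fresh randomness. A sampler fails if a required index does not exist, if its positions are out of order, or if a call outside a sweep fails.

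\begin{algorithm}[ht]
\caption{The forward sampler $\Fw(a_i)$}\label{alg}
\begin{algorithmic}[1]
\STATE Let $t^+=\max\{t:i_t\le i\}$. Draw $t\gets\Round(t^+)$ and set $P=P_t$.
\STATE Take one of four options, each with probability $1/8$, and otherwise fail: return $P$; return $\Fw(a_i)$ computed on the network $(A,B)$ on $D_P$; start at position $0$; start with a forward Entry move.
\WHILE{the current position is less than $\ell$ and no Exit move has been made}
\STATE Make a forward Wide, Late, Early or Exit move, each with probability $1/8$, and otherwise fail.
\ENDWHILE
\STATE Return the path built.
\end{algorithmic}
\end{algorithm}

The sampler $\Bw(b_j)$ mirrors Algorithm~\ref{alg}. It rounds $t^-=\min\{t:j_t\le j\}$. Its four options are to return $P$, to return $\Bw(b_j)$ computed on $(A,B)$, to start at $\ell$, or to start with a backward Exit move. It then makes backward Wide, Late, Early or Entry moves, with the same probabilities, until it reaches $0$ or has made an Entry move.

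Finally, to sample from $Q_x^\star$, view $G$ as a ranked network with lists $(s_0)$ and $(x)$. Run $\Fw(s_0)$ or $\Bw(x)$ according to a fair coin. If it fails, return a fixed path from $s_0$ to $x$.

\section{Theoretical Analysis}

This section states the guarantees, and the Appendix proves them. We use the constants
\[
 \delta=(16\sigma)^{-2},\qquad \Lambda=2^{18}\sigma^6n,\qquad
 \Gamma=\sqrt{\Lambda/\delta}=2^{13}\sigma^4\sqrt n=O(\sqrt H\log^4H).
\]
The first lemma is the chain rule for the divergence. It separates rewards from transitions.

\begin{lemma}\label{lem:cost}
Let $Q$ have terminal law $q$, and let $Q_x$ be its conditional law given the terminal state $x$. Then
\[
 C(Q,(K,\rho))=\KL(\rho\|q)+\sum_x\rho(x)\log\frac1{Q_x(\tau\text{ avoids }K)}.
\]
\end{lemma}

The second lemma is the core of the paper. Either sampler alone may pay a factor $n$ for a hole, but the two together pay it only once.

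\begin{lemma}\label{lem:product}
For every ranked network and every demand $(K,a_i,b_j)$,
\[
 \Pr[\Fw(a_i)\text{ serves the demand}]\cdot\Pr[\Bw(b_j)\text{ serves the demand}]\ \ge\ \delta\Lambda^{-|K|}.
\]
\end{lemma}

\begin{theorem}[Universal meta flow]\label{thm:upper}
For every state graph $G$, every terminal state $x$, and every $K\subseteq E$ that leaves $x$ reachable,
\begin{equation}\label{eq:main}
 Q_x^\star(\tau\text{ avoids }K)\ge\Gamma^{-|K|}.
\end{equation}
The law $Q_x^\star$ can be sampled in expected time polynomial in the size of $G$. For every task distribution $\mu$, the meta flow $Q^\star=\sum_x\bar\rho(x)Q_x^\star$ satisfies
\[
 I(\mu)\le\Price(\mu)\le\E\,C(Q^\star,\mathcal T)\le I(\mu)+\E|K|\cdot\log\Gamma .
\]
\end{theorem}

\begin{theorem}[The rate is optimal]\label{thm:lower}
For integers $1\le r<H$, a grid of horizon $H$ with rightward and downward moves carries a task distribution with at most $2r$ holes per task, $I(\mu)=0$, and $\Price(\mu)=\log\binom Hr$. Moreover, for every fixed real $\kappa>0$,
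\[
 \sup_{G,\ \mu:\ \E|K|\le\kappa}\big(\Price(\mu)-I(\mu)\big)=\frac\kappa2\log H+O(\log\log H),
\]
where $G$ ranges over the state graphs of horizon $H$.
\end{theorem}

\begin{remark}
To leading order, the Frozen Lake grid is therefore as hard as any state graph with the same horizon. Knowing the distribution of the holes does not improve the worst-case rate, since $Q_x^\star$ attains it without that knowledge.
\end{remark}

\begin{corollary}\label{cor:cover}
Let $2\le k\le H$. Fix a terminal state $x$, and consider the sets of at most $k$ holes that leave $x$ reachable.
\begin{enumerate}
\item[(a)] Some family of at most $\lceil\Gamma^k(1+k\log(|E|+1))\rceil$ paths to $x$ contains a valid path for every such set. On some graphs, $\binom H{\lfloor k/2\rfloor}$ paths are necessary.
\item[(b)] Suppose an episode submits a trajectory and learns only whether it is valid. Sampling from $Q_x^\star$ submits a valid path to $x$ within $\Gamma^k$ episodes in expectation. On some graphs, every adaptive learner needs at least $\frac12\binom H{\lfloor k/2\rfloor}$ episodes in expectation for some task.
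\end{enumerate}
\end{corollary}

\begin{remark}
The feedback model matters in (b). If a failed episode reveals a hole, replanning succeeds within $k+1$ episodes. The price itself does not depend on feedback, because each personalized flow is chosen with full knowledge of its task.
\end{remark}

We now turn to Markovian meta flows. Without holes they are optimal, since by Lemma~\ref{lem:cost} any flow with terminal law $\bar\rho$ has average cost $I(\mu)$. A few holes change this.

\begin{theorem}[Memory is necessary]\label{thm:markov}
For all integers $m,r\ge1$ there are a state graph with horizon $H=4mr$ and one terminal state, and a task distribution with at most $4r$ holes per task, with the following properties.
\begin{enumerate}
\item[(a)] $\Price(\mu)=r\log(2m)$, and a mixture of $2^r$ Markovian flows attains it.
\item[(b)] Every mixture $Q$ of $M$ Markovian flows has $\E\,C(Q,\mathcal T)\ge m\log(2^r/M)$.
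\end{enumerate}
In particular, with four holes the optimal cost is $\log(H/2)$, while every Markovian meta flow costs at least $(H/4)\log2$.
\end{theorem}

The obstruction persists for approximate samplers and for the Euclidean penalty. For $w\in\mathbb R^E$, let $\pi_w$ choose each outgoing edge $e$ with probability proportional to $\exp(w_e)$.

\begin{corollary}\label{cor:euclid}
Take $r=1$ in Theorem~\ref{thm:markov}. If each personalized policy $\pi_{\theta_{\mathcal T}}$ produces a valid trajectory with probability at least $1/2$, then every meta parameter $w$ satisfies
\[
 \E\|\theta_{\mathcal T}-w\|_2^2\ge(H/2-4)\log2 .
\]
\end{corollary}

\begin{remark}
The optimal meta flow in Theorem~\ref{thm:markov} has the same edge flows as some Markovian flow. Hence no loss that sees only edge flows, including flow matching, can distinguish the optimal meta flow from one with linear cost.
\end{remark}

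\section{Conclusion}

We have determined the worst-case price of personalizing a meta GFlowNet. Rewards cost a mutual information, and each blocked transition costs $(\frac12+o(1))\log H$. One routing rule per graph attains this rate for all task distributions, while a single Markovian meta policy can pay linearly in $H$.

The results are asymptotic, with large constants. The construction works on the explicit state graph, and we make no claim about training a neural network to represent it. If each task has at most $k$ holes and $k\ge3$ is odd, our bounds leave the worst-case exponent between $(k-1)/2$ and $k/2$. We also leave open whether two or three holes can force a linear Markovian cost, and how many Markovian components always suffice for a logarithmic cost.

\appendix
\section{Proof of Main Theorems}

\subsection{Some Useful Results}

\begin{fact}\label{fact:guess}
For every index $g$, $\Pr[\Blind=g]\ge\omega(g)/(2n\sigma)$. If $g$ dominates $c$, then
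\[
 \Pr[\Near(g)=c]\ge\frac1{2\omega(g)},\qquad \Pr[\Round(c)=g]\ge\frac1{2\sigma}.
\]
\end{fact}

\begin{proof}
At most $2n/L$ indices have weight $L$, which gives the first bound. Suppose $g$ dominates $c$. We claim that $|g-c|<\omega(g)$. This is clear if $\omega(g)=n$. Otherwise, if the claim failed, the index at distance $\omega(g)$ from $g$ toward $c$ would lie between them and have weight at least $2\omega(g)$. The two remaining bounds follow by counting. Fewer than $2\omega(g)$ indices are at distance less than $\omega(g)$ from $g$, and at most two indices of weight $L$ are at distance less than $L$ from $c$.
\end{proof}

\begin{fact}\label{fact:mid}
For integers $0\le v<u<n$, there are a scale $L$ and an odd multiple $z$ of $L$ such that $z-L\le v\le z\le u\le z+L$. This $z$ is the largest odd multiple of $L$ not above $u$, and the smallest not below $v$.
\end{fact}

\begin{proof}
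Take the smallest dyadic interval $[z-L,z+L)$ containing both integers. They lie in different halves of it. Odd multiples of $L$ are $2L$ apart, which gives the last statement.
\end{proof}

\subsection{Useful Lemmas}

Fix a demand $(K,a_i,b_j)$ and a base path $P=P_t$ with $i_t\le i$ and $j_t\le j$. A \emph{route} is a serving path cut at positions $g_1<\dots<g_d$ of $P$, where $d\ge1$, into pieces of the following forms. The cut positions are called \emph{junctions}.
\begin{itemize}
\item The first piece is empty if $g_1=0$. Otherwise it is a path of $D_P$ from a source to some $u^-$, followed by $P[u,g_1]$, and $P[0,u]$ contains a hole.
\item A middle piece, between consecutive junctions $g$ and $g'$, consists of $P[g,v]$, a detour from $v$ to $u$, and $P[u,g']$. The subpath $P[v,u]$ contains a hole.
\item The last piece is empty if $g_d=\ell$. Otherwise it is $P[g_d,v]$ followed by a path of $D_P$ from $v^+$ to a sink, and $P[v,\ell]$ contains a hole.
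\end{itemize}
The stretches that a piece follows along $P$ may have length zero. In every case we call $v$ the takeoff and $u$ the landing.

\begin{lemma}\label{lem:route}
Suppose $P$ contains a hole and shares a vertex with some serving path. Then there is a route in which every takeoff is dominated by the left junction of its piece, and every landing is dominated by the right junction of its piece. This property continues to hold if one middle piece is replaced by any hole-free path between the same junctions that follows $P$ except for one detour.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

Inequality \eqref{eq:main} is trivial for $K=\emptyset$. Otherwise apply Lemma~\ref{lem:product} to the demand $(K,s_0,x)$. The arithmetic mean of the two success probabilities is at least their geometric mean, so
\[
 Q_x^\star(\tau\text{ avoids }K)\ge\sqrt\delta\,\Lambda^{-|K|/2}\ge\Gamma^{-|K|}.
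\]
For every terminal law $q$ we have $\E\,\KL(\rho\|q)=I(\mu)+\KL(\bar\rho\|q)$. Together with Lemma~\ref{lem:cost} and \eqref{eq:main}, this gives the bounds on the price.

For the running time, we show by induction that a sampler on a network with $e$ edges makes, in expectation, at most $e$ calls on networks with at least one edge, counting itself. A call on an edgeless network fails at once. Now let $e\ge1$, and call an execution of line 2 or line 4 a round. Each round begins by failing with probability $1/2$, so the $t$-th round makes calls with probability at most $2^{-t}$. The calls of one round are on edge-disjoint subgraphs of $D_P$, which have at most $e-1$ edges in total. The expected number of calls is therefore at most $1+\sum_{t\ge1}2^{-t}(e-1)=e$. Apart from recursion, each call needs only reachability computations and bookkeeping, which take expected polynomial time. \qed

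\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:cover}}

Use the grid $\{0,\dots,r\}\times\{0,\dots,H-r\}$, with initial state $(0,0)$ and terminal state $(r,H-r)$. A trajectory $\tau$ is determined by the columns $c_1\le\dots\le c_r$ of its downward steps, so there are $\binom Hr$ trajectories. Put $c_0=0$ and $c_{r+1}=H-r$. For each $1\le j\le r$, let $K_\tau$ contain the rightward edge leaving $(j-1,c_j)$ and the rightward edge entering $(j,c_j)$, whenever these exist. Then $|K_\tau|\le2r$, and $\tau$ avoids $K_\tau$.

Let $\tau'\ne\tau$ have columns $c_j'$. If $c_j'>c_j$ for some $j$, take the smallest such $j$. Then $c'_{j-1}\le c_j<c_j'$, so $\tau'$ uses the rightward edge leaving $(j-1,c_j)$. Otherwise take the largest $j$ with $c_j'<c_j$. Then $c_j'<c_j\le c'_{j+1}$, so $\tau'$ uses the rightward edge entering $(j,c_j)$. Thus $\tau$ is the only valid trajectory.

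The task with holes $K_\tau$ therefore has cost $-\log Q(\tau)$. For uniform $\tau$, the minimum average cost is the entropy $\log\binom Hr$. There is one terminal state, so $I(\mu)=0$.

Given $\kappa$, let $r=\lceil\kappa/2\rceil$. Draw a task as above with probability $\kappa/(2r)$, and otherwise use no holes. Then $\E|K|\le\kappa$, and the price is at least
\[
 \frac\kappa{2r}\log\binom Hr\ge\frac\kappa2\log\frac Hr .
\]
Theorem~\ref{thm:upper} gives the matching upper bound, which proves Theorem~\ref{thm:lower}.

For Corollary~\ref{cor:cover}(a), draw the stated number of independent paths from $Q_x^\star$. By \eqref{eq:main}, a given admissible set of holes meets all of them with probability less than $(|E|+1)^{-k}$. There are at most $(|E|+1)^k$ such sets, so some outcome works for all of them. The upper bound in (b) follows directly from \eqref{eq:main}.

For the lower bounds, take the grid with $r=\lfloor k/2\rfloor$. The family in (a) must contain every trajectory. In (b), fix the learner's randomness. Until its first success it submits a fixed sequence of trajectories. A uniform $\tau$ first appears in this sequence at an expected index of at least $\frac12\binom Hr$. \qed

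\subsection{Proof of Theorem~\ref{thm:markov} and Corollary~\ref{cor:euclid}}

We first build a gadget. Take the grid $\{1,\dots,m\}^2$ with edges $(i,j)\to(i,j+1)$ and $(i,j)\to(i+1,j)$. Add a start $s$, an end $t$, and four paths
\[
 s\to a_m\to\dots\to a_1,\qquad b_m\to\dots\to b_1\to t,
\]
\[
 s\to c_m\to\dots\to c_1,\qquad d_m\to\dots\to d_1\to t .
\]
Add the edges $a_i\to(i,1)$, $(i,m)\to b_i$, $c_j\to(1,j)$ and $(m,j)\to d_j$. The gadget is acyclic and its longest path has $4m$ edges. Each grid vertex has exactly two outgoing edges, one horizontal and one vertical.

The task for row $i$ blocks $s\to c_m$ and $d_1\to t$. It also blocks $a_i\to a_{i-1}$ and $b_{i+1}\to b_i$ when they exist. A valid path must enter the grid from the left in a row at least $i$, and leave it to the right in a row at most $i$. The row index never decreases, so the valid path is unique and runs along row $i$. Symmetrically, the task for column $j$ blocks $s\to a_m$, $b_1\to t$, $c_j\to c_{j-1}$ and $d_{j+1}\to d_j$, and forces column $j$.

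Join $r$ gadgets in series. In each, choose one of the $2m$ rows and columns independently and uniformly. The resulting task has one valid trajectory $\tau$, which is uniform over $(2m)^r$ possibilities, and its cost is $-\log Q(\tau)$. The price is thus $r\log(2m)$, attained by the law of $\tau$. Condition on whether a row or a column is chosen in each gadget. The conditional law is Markovian, because distinct rows are disjoint and so are distinct columns. This proves (a).

For (b), let $\pi$ be a Markovian flow, and let $h_v$ be its probability of moving horizontally at the grid vertex $v$. In one gadget, the AM--GM inequality gives
\[
 \frac1{2m}\Bigg[\sum_{\text{rows}}\ \prod_{v\in\text{row}}h_v^{1/m}+\sum_{\text{columns}}\ \prod_{v\in\text{column}}(1-h_v)^{1/m}\Bigg]
 \le\frac1{2m^2}\sum_v\big(h_v+(1-h_v)\big)=\frac12 .
\]
Transitions from vertices outside the grids have probability at most one, and the gadgets are chosen independently. Hence $\E\,\pi(\tau)^{1/m}\le2^{-r}$. If $Q$ is a mixture of $\pi_1,\dots,\pi_M$, then $Q(\tau)\le\max_l\pi_l(\tau)$, so $\E\,Q(\tau)^{1/m}\le M2^{-r}$. By Jensen's inequality,
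\[
 \E[-\log Q(\tau)]\ge-m\log\E\,Q(\tau)^{1/m}\ge m\log(2^r/M).
\]

For Corollary~\ref{cor:euclid}, note that the Hessian of the log-sum-exp function has operator norm at most $1/2$. At each state, the divergence between the two policies is therefore at most one quarter of the squared distance between their parameters at that state. A trajectory visits each state at most once, so the chain rule gives $\KL(\pi_\theta\|\pi_w)\le\frac14\|\theta-w\|_2^2$ for the trajectory laws. If $\pi_\theta(\tau)\ge1/2$, data processing for the event $\{\tau\}$ gives
\[
 \KL(\pi_\theta\|\pi_w)\ge\tfrac12\log\frac1{\pi_w(\tau)}-\log2 .
\]
Averaging over tasks and applying (b) with $r=M=1$ yields $\E\|\theta_{\mathcal T}-w\|_2^2\ge(2m-4)\log2$. \qed

\subsection{Proof of Important Lemmas}

\subsubsection{Proof of Lemma~\ref{lem:cost}}

Let $U$ be the set of valid trajectories. Both sides are infinite if $q(x)Q_x(U)=0$ for some $x$ in the support of $\rho$. Otherwise, for every exact flow $Q'$, the chain rule gives
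\[
 \KL(Q'\|Q)=\KL(\rho\|q)+\sum_x\rho(x)\Big[\KL\big(Q'_x\,\|\,Q_x(\cdot\mid U)\big)+\log\frac1{Q_x(U)}\Big].
\]
The minimum is attained at $Q'_x=Q_x(\cdot\mid U)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:product}}

We use induction on the number of edges. An edgeless network has no demands. Fix a demand $(K,a_i,b_j)$.

\smallskip\noindent\emph{A common base path.}
The corners with $i_t\le i$ and $j_t\le j$ form the interval $[t^-,t^+]$, which is nonempty because a serving path exists. Let $t^*$ have maximum weight in this interval. It dominates both endpoints, so by Fact~\ref{fact:guess} each sampler chooses $P=P_{t^*}$ with probability at least $1/(2\sigma)$. Each sampler thus chooses $P$ and a prescribed initial option with probability at least $1/(16\sigma)=\sqrt\delta$.

If $P$ has no hole, the first option proves the lemma. Next suppose that $P$ has a hole and that some serving path is vertex-disjoint from $P$. Then $(K\setminus E(P),a_i,b_j)$ is a demand of the network $(A,B)$ on $D_P$, and every path serving it also serves the original demand. By induction, the second option gives a product of at least $\delta^2\Lambda^{1-|K|}\ge\delta\Lambda^{-|K|}$.

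\smallskip\noindent\emph{Reduction to one piece.}
In the remaining case, fix the route given by Lemma~\ref{lem:route}. The window of a middle piece is the window of $[g,g']$. The window of the first piece consists of the edges with tail strictly before position $g_1$, and that of the last piece consists of the edges with tail at or after position $g_d$. These windows are disjoint. For a nonempty piece $W$, let $k(W)$ be the number of holes in its window, and let $h(W)$ count those that are not on $P$. By the definition of a route, $k(W)\ge h(W)+1$.

Assign a move to each nonempty piece. The first piece is assigned Entry and the last is assigned Exit. For a middle piece with takeoff $v$ and landing $u$, take $L$ and $z$ from Fact~\ref{fact:mid}. Assign Late if $P[v,z]$ has no hole, Early if $P[z,u]$ has no hole, and Wide if both have holes.

Say that the move \emph{succeeds} if it produces a hole-free path between the junctions of $W$. For the first or last piece, the outer end may be any source or sink allowed by the threshold. Let $\varphi(W)$ and $\psi(W)$ be the success probabilities of the forward and backward versions, started from the corresponding ends. We claim that
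\begin{equation}\label{eq:piece}
 \varphi(W)\psi(W)\ge64\,\Lambda^{-k(W)}.
\end{equation}
A sampler serves the demand if it chooses $P$, takes the initial option that matches the route, and then selects and succeeds in each assigned move. Each selection has probability at least $1/8$, and each move uses fresh randomness. Given \eqref{eq:piece}, the product of the two probabilities is therefore at least
\[
 \delta\prod_W\frac{\varphi(W)\psi(W)}{64}\ge\delta\Lambda^{-\sum_Wk(W)}\ge\delta\Lambda^{-|K|}.
\]

It remains to prove \eqref{eq:piece}. Write $h=h(W)$. In each case, correct guesses make the two versions of the move call opposite samplers on the \emph{same} smaller network, with the two thresholds of the \emph{same} demand. The induction hypothesis then bounds the product of the success probabilities of these two calls.

\smallskip\noindent\emph{Entry and Exit.}
For Entry, let $K'$ consist of the $h$ holes off $P$ in the window. The piece itself shows that $(K',a_i,u^-)$ is a demand of $(A,\dn g')$. A path serving it starts at an allowed source and lands in $[u,g']$. It lies in the window, so it avoids $K$. Its extension to $g'$ is hole-free because $P[u,g']$ is.

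The forward version must guess $g'$, and the backward version must guess $u$. Since $g'$ dominates $u$, Fact~\ref{fact:guess} gives
\begin{equation}\label{eq:entry}
 \varphi\psi\ge\frac{\omega(g')}{2n\sigma}\cdot\frac1{2\omega(g')}\cdot\delta\Lambda^{-h}=\frac{\delta\Lambda^{-h}}{4n\sigma}.
\end{equation}
Exit is symmetric, with the demand $(K',v^+,b_j)$ of $(\up g,B)$.

\smallskip\noindent\emph{Wide.}
Here $k(W)\ge h+2$. With $K'$ as before, $(K',v^+,u^-)$ is a demand of $(\up g,\dn g')$. A detour serving it takes off in $[g,v]$, lands in $[u,g']$, and lies in the window. It therefore extends to a hole-free path from $g$ to $g'$.

The forward version must guess $u$ and round it to $g'$. The backward version must guess $v$ and round it to $g$. There are at most $n$ positions, and the junctions dominate $u$ and $v$ respectively. Hence
\begin{equation}\label{eq:wide}
 \varphi\psi\ge\frac{\delta\Lambda^{-h}}{(2n\sigma)^2}.
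\end{equation}

\smallskip\noindent\emph{Late and Early.}
For Late, both $P[g,z]$ and $P[u,g']$ are hole-free. Let $K'$ consist of the holes off $P$ in the window of $[\alpha_z,\beta_z]$, and put $h'=|K'|\le h$. The detour of $W$ shows that $(K',\alpha_z^+,u^-)$ is a demand of the network used by the move at $z$. A detour serving it takes off in $[\alpha_z,z]$ and lands in $[u,\beta_z]$. It avoids $K$ and bypasses every hole of $P[g,g']$.

The forward version guesses $g'$ and $L$, and tosses heads at $z$, with probability at least
\[
 \frac{\omega(g')}{2n\sigma}\cdot\frac1\sigma\cdot\frac12 .
\]
Consider the other intervals of the sweep. None contains a hole of $P$. If the window of such an interval contains no hole, any detour kept there is harmless. At most $h-h'$ of their windows contain a hole, and all the corresponding coins show tails with probability at least $2^{-(h-h')}$. On these events, the move succeeds whenever the call at $z$ serves the smaller demand.

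The backward version guesses $u$ and $L$ with probability at least $1/(2\omega(g')\sigma)$. By Fact~\ref{fact:mid} it then finds $z$. It uses the same network as the forward version, since that network depends on $z$, $L$ and $g'$ but not on $g$. Suppose its call serves the smaller demand with takeoff $v'$. Extending this detour along $P$ gives a hole-free replacement for $W$, so $g$ dominates $v'$ by Lemma~\ref{lem:route}. Whatever serving detour is returned, $\Round(v')$ thus equals $g$ with probability at least $1/(2\sigma)$.

Multiplying these bounds and using $\Lambda\ge2$ gives
\begin{equation}\label{eq:late}
 \varphi\psi\ge\frac{\omega(g')}{4n\sigma^2}\cdot2^{-(h-h')}\cdot\frac1{4\omega(g')\sigma^2}\cdot\delta\Lambda^{-h'}\ge\frac{\delta\Lambda^{-h}}{16n\sigma^4}.
\end{equation}
Early is symmetric. There $P[g,v]$ and $P[z,g']$ are hole-free, the demand is $(K',v^+,\beta_z^-)$, and the network does not depend on $g'$.

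Finally, $\delta\Lambda=2^{10}n\sigma^4$. The right sides of \eqref{eq:entry} and \eqref{eq:late} are therefore at least $64\Lambda^{-h-1}$, and that of \eqref{eq:wide} is at least $64\Lambda^{-h-2}$. This proves \eqref{eq:piece} and the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:route}}

Among the serving paths that share a vertex with $P$, choose one with the fewest edges outside $P$. By acyclicity it visits the positions of $P$ in increasing order. Cutting it at all these positions leaves edges of $P$ and \emph{excursions}. An excursion is a detour, an initial path from a source to $P$, or a final path from $P$ to a sink. There is at least one excursion, since $P$ has a hole.

Every excursion bypasses a hole of $P$. Otherwise we could replace it by the corresponding subpath, prefix or suffix of $P$. The result would still serve the demand, because the endpoints of $P$ satisfy the thresholds, and it would have fewer edges outside $P$.

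Place a junction at the landing of each excursion that is followed by another excursion. Place one at $0$ if the path starts there, and one at $\ell$ if it ends there. This gives a route.

Now choose, among all routes, one that maximizes $\sum_t\omega(g_t)$. Consider a piece with left junction $g$ and takeoff $v$. If $g=0$, it has weight $n$ and dominates $v$. Otherwise the preceding piece is nonempty. Moving the junction from $g$ to any $c\in[g,v]$ only transfers a stretch of $P$ to that piece, so it gives another route with the other junctions unchanged. By maximality, $\omega(c)\le\omega(g)$. Thus $g$ dominates $v$. The argument for landings is symmetric.

Finally, replace a middle piece as in the statement. The new path is hole-free and $P[g,g']$ contains a hole, so the new detour bypasses a hole. We obtain a route with the same junctions. It is also a maximizer, so the same argument applies to it. \qed

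\end{document}
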